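# Ranking Bayesian and plug-in predictive densities under covariate shift: a characterization of coin-tossing models

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a parametric model is misspecified, the expected Kullback-Leibler losses of the Bayesian predictive density and the maximum likelihood plug-in density differ by a term of order $1/n$. We ask for which models and priors the sign of this term can be guaranteed. The question is settled for regular real-analytic models and priors of any dimension, when a covariate without atoms may shift in distribution and the log-likelihood is unweighted, or weighted by a power less than one of the density ratio. Either both signs occur under arbitrarily small shift and misspecification, at an open dense set of parameter values, or the term vanishes identically. The second case holds exactly when the parameters are the biases of coins, each tossed at most once per observation, and the prior is Haldane's. Among regular exponential families the same models appear without any shift: they are the only ones whose Takeuchi penalty equals the Akaike penalty under every true distribution. A hierarchical log-linear model has this property if and only if it is decomposable.

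*Keywords:* Bayesian predictive density; Covariate shift; Decomposable model; Haldane prior; Misspecification; Mixture curvature; Takeuchi information criterion.

## 1 Introduction

Consider a model $p(y|x,\theta)$, $\theta\in\Theta\subset\mathbb R^m$, for a true conditional density $q(y|x)$. The covariate has density $q_0(x)$ in a sample of size $n$, and density $q_1(x)$ when predictions are evaluated. From the weighted log-likelihood $L_w(\theta)=\sum_j w(x_j)\log p(y_j|x_j,\theta)$ we form two predictive densities. The plug-in density uses the maximizer of $L_w$. The Bayesian density averages the model over the posterior proportional to $\pi(\theta)\exp L_w(\theta)$.

Shimodaira (1998, Sections 7 and 8) showed that the expected loss of the first exceeds that of the second by $\Gamma/2n+o(n^{-1})$, with a coefficient $\Gamma$ recalled in Section 3. Without shift and with $w\equiv1$, it reduces to

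$$\Delta=\operatorname{tr}(GH^{-1})-m, \tag{1.1}$$

where $G$ is the variance of the score and $H$ the expected negative Hessian, both taken under the truth at the best parameter value. Following a remark of Amari, he pictured the model as a curved surface with an inside, where Bayes wins, and an outside, where the plug-in wins.

Does every model have both sides? If some model and prior had only one, we could choose between the two methods without knowing how the model is wrong. We determine all such cases under covariate shift. Call the model a *coin model* if

$$p(y|x,\theta)=c(z)\prod_{i=1}^m t_i(\theta)^{1_{A_i}(z)}\{1-t_i(\theta)\}^{1_{B_i}(z)},\qquad z=(x,y), \tag{1.2}$$

where $c>0$, the events $A_i$ and $B_i$ are disjoint for each $i$, and $t:\Theta\to(0,1)^m$ is analytic. Coin $i$ shows heads on $A_i$, shows tails on $B_i$, and is otherwise not tossed. The *Haldane prior* is proportional to $\prod_i dt_i/\{t_i(1-t_i)\}$.

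Our main result, Theorem 2, concerns regular analytic models and priors, a covariate without atoms, and weights $(q_1/q_0)^\lambda$ with $0\le\lambda<1$. It says that $\Gamma$ takes both signs, unless the model is a coin model with the Haldane prior, in which case $\Gamma\equiv0$. Thus neither method ever strictly dominates the other at order $1/n$. We do not assume discreteness, exponential form or algebraicity.

For regular exponential families no shift is needed. Theorem 3 shows that $\Delta$ takes both signs unless the family is a coin model. Since $\operatorname{tr}(GH^{-1})$ is the penalty of Takeuchi (1976), this identifies the families in which the penalty $m$ of Akaike (1974) survives every misspecification.

Under correct specification, the two predictive densities have been compared by Aitchison (1975), Komaki (1996) and Hartigan (1998). Fushiki (2005) compared Bayesian and bootstrap prediction under misspecification. The closest predecessors of Theorem 3 that we know are Grünwald & de Rooij (2005) and Grünwald & Kotłowski (2010). They treat one-parameter exponential families, where $1+\Delta$ governs the redundancy of plug-in codes, and single out the Bernoulli family as the exception. Bartlett et al. (2013) classified a different coincidence, between Jeffreys and normalized maximum likelihood prediction, also in one dimension.

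That coin models produce a tie is the familiar conjugate calculation for Bayesian networks and decomposable models (Spiegelhalter & Lauritzen, 1990; Dawid & Lauritzen, 1993). Our contribution is the converse, which is related to work on closed-form estimates. Geiger et al. (2006) proved that a discrete undirected graphical model has a rational maximum likelihood estimate (MLE) only if it is decomposable. Huh (2014) and Duarte et al. (2021) described all rational MLEs by Horn matrices satisfying an algebraic identity. We derive a special Horn form from the comparison of losses, and then find the parametrization of every model having that form (Theorem 1).

Section 2 gives examples. Section 3 reduces the problem to a pointwise identity, and Section 4 solves this identity on finite sets. Sections 5 and 6 contain the two classifications, Section 7 their geometry, and Section 8 some remarks. The proofs are collected in the appendix.

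## 2 Illustrative examples

The following examples have no covariate.

For the model $N(\theta,1)$ we have $\Delta=\operatorname{var}_q(y)-1$. Overdispersed truths are inside the model and underdispersed truths are outside. The binomial model with two trials behaves in the same way, with $\Delta=\operatorname{var}_q(y)/\{2t(1-t)\}-1$. Here one coin is tossed twice, which (1.2) forbids. So a rational MLE does not suffice for a tie.

The independence model for a $2\times2$ table has probabilities
$$(t_1t_2,\ t_1\bar t_2,\ \bar t_1t_2,\ \bar t_1\bar t_2),\qquad \bar t=1-t.$$
It is curved in the simplex and can be badly misspecified. Nevertheless $H$ is diagonal and has the same diagonal as $G$, so $\Delta=0$ for every truth. This is a coin model. So is every fully observed discrete Bayesian network with unrestricted conditional probabilities, once each of its multinomial choices is written as a sequence of binary choices.

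The tosses need not have an order. In the coin model
$$(t_1t_2t_3,\ \bar t_1\bar t_2\bar t_3,\ t_1\bar t_2,\ t_2\bar t_3,\ t_3\bar t_1),$$
each coin is left untossed by some outcome, so none comes first.

Finally, the genetic linkage model
$$(2+\theta,\ 1-\theta,\ 1-\theta,\ \theta)/4 \tag{2.1}$$
is affine in $\theta$, which gives $G=H$ and $\Delta=0$. It is not a coin model, because it has three non-constant, non-proportional probabilities and only one parameter. We shall see that covariate shift breaks this tie.

## 3 Expected gain

Let $\mathcal X$ and $\mathcal Y$ be separable metric spaces with $\sigma$-finite Borel measures $dx$ and $dy$ of full support, and put $\mathcal Z=\mathcal X\times\mathcal Y$. Let $\Theta$ be open and connected. Write $\ell(z,\theta)=\log p(y|x,\theta)$ and $s=\nabla\ell$, where $\nabla$ acts on $\theta$. A prime denotes transposition. Our regularity conditions, assumed throughout, are the following.

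**(C1)** The functions $\ell(z,\cdot)$ and $\log\pi$ are finite and real analytic. The prior may be improper. The derivatives $\nabla^k\ell$, $k=1,2,3$, are continuous in $z$.

**(C2)** For all $x$ and $\theta$, $\int s\,p\,dy=0$ and $\int(ss'+\nabla^2\ell)\,p\,dy=0$. There is a covariate density $\bar q>0$ such that, under each $P_\theta=\bar q(x)p(y|x,\theta)$, the functions $|s|^2$, $\nabla^2\ell$ and $\nabla^3\ell$ are integrable and $I(\theta)=\int ss'\,dP_\theta$ is positive definite.

A further condition is used only where stated.

**(C3)** The measure $dx$ has no atoms.

A model with a discrete covariate, or with none, satisfies (C3) once we append to $x$ a variable in $[0,1]$ that the model ignores. The sampling scheme and the truth may depend on this variable, as they may on a design variable in a survey.

A *state* is a pair $(\theta,u)$, where $u$ is a finite measure on $\mathcal Z$ integrating the first three derivatives of $\ell$ at $\theta$, such that
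$$\int s\,du=0,\qquad H=-\int\nabla^2\ell\,du\ \text{ is positive definite.}$$
For a state, define
$$\delta(z)=s'H^{-1}s+\operatorname{tr}(H^{-1}\nabla^2\ell)+s'H^{-1}(\tau+2\nabla\log\pi), \tag{3.1}$$
where
$$\tau_k=\sum_{i,j}(H^{-1})_{ij}\int\frac{\partial^3\ell}{\partial\theta^i\partial\theta^j\partial\theta^k}\,du .$$
We call a function $f$ *centred* if $\int f\,p(y|x,\theta)\,dy=0$ for all $x$. By (C2), $\delta$ is centred. Multiplying $u$ by a positive constant divides $\delta$ by that constant.

Fix $\lambda\in[0,1]$ and let $w=(q_1/q_0)^\lambda$. A triple $(q_0,q_1,q)$ is a *configuration at $\theta$* if $(\theta,\,wq_0q)$ is a state. Its *gain* is
$$\Gamma=\iint q_1(x)q(y|x)\,\delta(z)\,dy\,dx. \tag{3.2}$$

This is the coefficient mentioned in Section 1. Suppose that $\theta$ is the limit of the weighted MLE and that the usual conditions for Laplace expansion hold. Then $n$ times the difference between the posterior mean and the weighted MLE tends to $H^{-1}(\tau/2+\nabla\log\pi)$. With this value inserted, Lemma 5 of Shimodaira (1998) states that the expected loss of the plug-in density, minus that of the Bayesian density, is $\Gamma/2n+o(n^{-1})$. Our theorems are statements about (3.2), and their proofs do not use this expansion.

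A configuration is *$\varepsilon$-close* if $q_0/\bar q$, $q_1/\bar q$ and $q(y|x)/p(y|x,\theta)$ all take values in $[1-\varepsilon,1+\varepsilon]$. We say that $\theta$ is *two-sided* if, for every $\varepsilon>0$, there are $\varepsilon$-close configurations at $\theta$ with $\Gamma>0$ and with $\Gamma<0$. We say that $\theta$ is *null* if $\delta\equiv0$ on $\mathcal Z$ for every state $(\theta,u)$ with finitely supported $u$.

**Lemma 1** *Suppose that $\delta\equiv0$ for all states $(\theta,(1+g)P_\theta)$ with $\int g\,dP_\theta=0$ and $\sup|g|$ sufficiently small. Then $\theta$ is null.*

**Lemma 2** *Assume (C3) and $0\le\lambda<1$. If $\theta$ is not two-sided, then it is null.*

## 4 Likelihoods maximized by counting

We now regard the maximized log-likelihood as a function of the weights. Let $F\subset\mathcal Z$ be finite. Write $\ell(\theta)=(\ell(z,\theta))_{z\in F}$, and let $S(\theta)$ be its $|F|\times m$ Jacobian. The *fibre* $\mathcal U_\theta$ consists of the $u\in(0,\infty)^F$ for which $(\theta,u)$ is a state. It is an open convex cone in $\ker S(\theta)'$.

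We say that $F$ is *regular* on a connected open set $U\subset\Theta$ if $S(\theta)$ has rank $m$ and $\mathcal U_\theta\neq\emptyset$ for all $\theta\in U$. Then
$$\mathcal U=\{(\theta,u):\theta\in U,\ u\in\mathcal U_\theta\}$$
is open in an analytic vector bundle over $U$ and has non-empty convex fibres. It is therefore a connected analytic manifold. By the implicit function theorem $u$ is a local coordinate on $\mathcal U$, with $\theta=\hat\theta(u)$ and $\partial\hat\theta/\partial u'=H^{-1}S'$.

Put
$$\Psi(u)=\sum_{z\in F}u_z\,\ell(z,\hat\theta(u)),\qquad \Phi(u)=\log\det H-2\log\pi(\hat\theta(u)),$$
and let $\partial_z=\partial/\partial u_z$. Differentiation gives $\partial_z\Psi=\ell(z,\hat\theta)$, $\partial_z^2\Psi=s'H^{-1}s$ and
$$\partial_z\log\det H=-\operatorname{tr}(H^{-1}\nabla^2\ell)-\tau'H^{-1}s .$$
Hence
$$\delta(z)=\partial_z^2\Psi-\partial_z\Phi. \tag{4.1}$$
This is the differential form of the ratio of Laplace approximations in Tierney & Kadane (1986). If $\delta$ vanishes, cross-differentiation eliminates $\Phi$ and leaves
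$$\partial_z\partial_{\tilde z}(\partial_z-\partial_{\tilde z})\Psi=0\qquad(z,\tilde z\in F). \tag{4.2}$$
Whatever the model, this system is linear with constant coefficients, and it can be solved. Write $u(E)=\sum_{z\in E}u_z$, and let $1_E\in\mathbb R^F$ be the indicator vector of $E$.

**Lemma 3** *Let $F$ be regular on $U$, and let every point of some non-empty open subset of $U$ be null. Then there are $\gamma\in\mathbb R^F$, a collection $\mathcal E$ of distinct non-empty subsets of $F$, and real numbers $n_E\ne0$ such that*
$$\ell(\theta)=\gamma+\sum_{E\in\mathcal E}n_E\,1_E\log u(E)\qquad\text{for all }(\theta,u)\in\mathcal U. \tag{4.3}$$

We call (4.3) a *count formula*. Two members of $\mathcal E$ are *equivalent* if the ratio of their counts is constant on every fibre. For an equivalence class $C$, put
$$\phi_C=\sum_{E\in C}n_E\,1_E\log u(E).$$

**Lemma 4** *Let $F$ be regular on $U$ and let (4.3) hold. Then:*

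*(a) The vectors $1_E$, $E\in\mathcal E$, span a space of dimension at most $2m$.*

*(b) For each class $C$ we have $\sum_{E\in C}n_E1_E=0$, and $\phi_C$ is a function of $\theta$ alone.*

*(c) Some open subset of $U$ has analytic coordinates, with one block $\theta_C$ for each class, in which $\phi_C$ depends only on $\theta_C$.*

Now suppose that $e^{\ell(\theta)}$ is a probability vector $p(\theta)$ on $F$ and that $S$ has rank $m$. Then $p(\theta)\in\mathcal U_\theta$, so regularity is automatic. The normalization allows us to remove one coin at a time.

**Theorem 1** *Let $p(\theta)$, $\theta\in U$, be an analytic family of positive probability vectors on a finite set, where $U\subset\mathbb R^m$ is open and connected and the Jacobian has rank $m$. If $\ell=\log p$ satisfies a count formula, then the family is a coin model.*

In the language of Duarte et al. (2021), (4.3) corresponds to a Horn matrix each of whose rows is a multiple of a zero-one vector. Theorem 1 does not assume that the exponents $n_E$ are integers.

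## 5 Classification under covariate shift

The bound in Lemma 4(a) does not depend on $F$. This lets us pass from finite subsets to the whole sample space.

**Lemma 5** *(a) The set of null points is closed in $\Theta$.*

*(b) For a coin model with the Haldane prior, $\delta\equiv0$ in every state.*

*(c) If the set of null points has an interior point, then the model is a coin model and $\pi$ is its Haldane prior.*

**Theorem 2** *Assume (C1)–(C3) and fix $0\le\lambda<1$. Exactly one of the following holds.*

*(i) Every point of an open dense subset of $\Theta$ is two-sided.*

*(ii) The model is a coin model and $\pi$ is its Haldane prior.*

*In case (ii), $\Gamma=0$ for every configuration. If moreover $t$ maps $\Theta$ bijectively onto $(0,1)^m$, then the two predictive densities are equal for every positively weighted sample that meets all the $A_i$ and $B_i$.*

In a coin model an observation can produce at most $3^m$ likelihood functions, up to constant factors. Normal and Poisson regression therefore fall under (i), whatever analytic prior is used.

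Let us return to the linkage model (2.1). There (3.1) becomes
$$\delta=\frac{2s}{H}\left\{\frac{\int s^3du}{\int s^2du}+\nabla\log\pi\right\}.$$
Without shift, $s$ has mean zero under the evaluation distribution, and so does $\delta$. Under shift this protection is lost, and a tie requires the braces to vanish. The score takes three distinct non-zero values, so $s$, $s^2$ and $s^3$ are linearly independent. The ratio in the braces thus varies along each fibre, and no prior can cancel it.

## 6 Information criterion

If $q_0=q_1$ or $\lambda=1$, the state is $u=q_1q$. Integrating (3.1) then gives $\Gamma=\Delta$ with $G=\int ss'du$, for every prior. Example (2.1) shows that $\Delta\equiv0$ does not in general force a coin model. It does so for exponential families,
$$\ell(z,\theta)=\theta'T(z)+k(z)-\psi(x,\theta). \tag{6.1}$$

**Theorem 3** *Let the model have the form (6.1) and satisfy (C1) and (C2). The covariate may be discrete or absent. Exactly one of the following holds.*

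*(i) For each $\theta$ in an open dense subset of $\Theta$ and each $\varepsilon>0$, $\Delta$ takes both signs on the $\varepsilon$-close configurations at $\theta$ with $q_0=q_1$.*

*(ii) The model is a coin model, and $\operatorname{tr}(GH^{-1})=m$ for every configuration with $q_0=q_1$ or $\lambda=1$.*

When there is no covariate, every regular minimal exponential family is covered: take $y$ to be the sufficient statistic and $\mathcal Y$ its support. For contingency tables the condition takes a familiar form.

**Corollary 1** *Consider a hierarchical log-linear model for a complete table, containing all main effects, with at least two levels for each factor. Then $\operatorname{tr}(GH^{-1})=m$ for every positive true distribution if and only if the model is decomposable.*

## 7 Geometrical interpretations

We use the terminology of Amari (1985). In a coin model each coordinate curve $t_i\mapsto p$ is a mixture geodesic, that is, a straight segment of densities. Moreover $H$ is diagonal in the coordinates $t$ for every state. The posterior therefore spreads independently along $m$ straight rulings, and averaging over it never leaves the model, however curved the model may be.

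For an exponential family without covariate, embed the model in the unit sphere of $L^2$ by $\theta\mapsto\sqrt p$. We have $\nabla^2\sqrt p=\sqrt p\,\{ss'/4-I(\theta)/2\}$. The mean curvature vector in the sphere is thus proportional to the part of $\sqrt p\,s'I(\theta)^{-1}s$ orthogonal to $\sqrt p$ and $\sqrt p\,s$. By (A.4) below, this part is $\sqrt p\,\delta$, computed with $u=P_\theta$ and $\pi\equiv1$. Here $\delta$ depends on $u$ only through its total mass, so the mean curvature vanishes exactly at the null points.

Lemma 5 and the proof of Theorem 3 now show that *a regular exponential family is a minimal submanifold of the sphere if and only if it is a coin model*. The $2\times2$ independence model, for instance, is a piece of the Clifford torus. It bends equally in opposite directions, which is why it has neither an inside nor an outside.

## 8 Concluding remarks

Theorem 2 concerns the sign of the term of order $1/n$. It gives no lower bound on its size, and the densities constructed in the proof are in general only measurable in $x$.

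One case is not classified here: models outside the form (6.1), when there is no shift or the shift is fully corrected by $\lambda=1$. Suppose that the density is a product of factors, each affine in its own block of parameters. Then $H$ is block diagonal with the same diagonal blocks as $G$, so $\Delta\equiv0$. This includes both (1.2) and (2.1). We do not know whether every analytic model with $\Delta\equiv0$ has such a factorization.

## A Appendix

We use three elementary facts.

**(F1)** Let $r>0$ be a covariate density, and let $f$ be continuous, centred and integrable under $rp$. If $\int rp\,\kappa f=0$ for all bounded centred $\kappa$, then $f\equiv0$. Indeed, taking $\kappa$ to be $\operatorname{sign}f$ minus its conditional mean gives $\int rp|f|=0$.

**(F2)** The mean of an integrable random vector in a finite-dimensional space is a finite convex combination of its values.

**(F3)** Suppose that an analytic immersion of an open subset of $\mathbb R^m$ is a sum of analytic maps $\phi_j$ whose ranks add up to $m$ at every point. Then locally there are analytic coordinates $(\theta_j)_j$ in which $\phi_j$ depends only on the block $\theta_j$.

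To see (F3), note that the ranks are lower semicontinuous with constant sum, hence locally constant. By the rank theorem, $\phi_j$ factors locally through a submersion $\theta_j$ onto an open set of dimension $\operatorname{rank}\phi_j$. The immersion factors through $(\theta_j)_j$, so this map into $\mathbb R^m$ has an invertible differential.

**Proof of Lemma 1.** Let $J(z)=(s,\nabla^2\ell,\nabla^3\ell)$, evaluated at $\theta$. Let $W$ be the span of its values, and $W_0\subset W$ the subspace with first component zero. For fixed $z$, $\delta(z)$ is a rational function of $\int J\,du\in W_0$, whose denominator is a power of $\det H$. By the scaling property of $\delta$, the condition $\int g\,dP_\theta=0$ may be dropped from the hypothesis.

The map $g\mapsto\int gJ\,dP_\theta$ sends the bounded functions onto $W$. For a linear functional annihilating its range vanishes on $J(z)$ almost everywhere, hence everywhere by continuity. The map therefore has a linear right inverse on the finite-dimensional space $W$. So the vectors $\int J\,du$ of the states in the hypothesis fill a neighbourhood of $\int J\,dP_\theta$ in $W_0$. The rational function vanishes there, and hence wherever $\det H\ne0$ in $W_0$. This includes all finitely supported states. ∎

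**Proof of Lemma 2.** Choose $\varepsilon\in(0,1)$ such that $\Gamma$ does not take both signs on the $\varepsilon$-close configurations at $\theta$. Let $\eta>0$ be small. Take a state $u=(1+g)P_\theta$ with $\int g\,dP_\theta=0$ and $|g|\le\eta^2$, and let $\delta$ belong to this state. Write $u=r(x)\,p\,(1+a)$, where $r$ is the marginal density of $x$ and $a$ is centred. Both $r/\bar q-1$ and $a$ are uniformly $O(\eta^2)$.

Let $\kappa$ be centred with $|\kappa|\le\eta^2$, and put $b=(\kappa-a)/\eta$, which is uniformly $O(\eta)$. By Lyapunov's theorem, the range of a finite-dimensional vector measure without atoms is convex (Rudin, 1991, Theorem 5.5). Hence some measurable $\xi:\mathcal X\to\{-1,1\}$ satisfies $\int\xi f\,dx=0$ for each of the integrable functions
$$f=r,\qquad f=r\int p\,b\,\nabla^k\ell\,dy\quad(k=1,2,3),\qquad f=r\int p\,(b+\eta a)\,\delta\,dy. \tag{A.1}$$
Define the densities
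$$q=p\,(1+a+\xi b),\qquad q_1=r(1+\eta\xi),\qquad q_0=c\,r(1+\eta\xi)^{-\lambda/(1-\lambda)},$$
where $c$ is a normalizing constant.

We have $wq_0=c^{1-\lambda}r$. By (A.1), the measure $rq$ gives the same integrals of $\nabla^k\ell$, $k=1,2,3$, as $u$ does. So $(q_0,q_1,q)$ is a configuration at $\theta$, and its function (3.1) is $c^{\lambda-1}\delta$. It is $\varepsilon$-close once $\eta$ is small in terms of $\varepsilon$ and $\lambda$. Using (A.1) and the fact that $\delta$ is centred,
$$c^{1-\lambda}\Gamma=\int rp\,(1+\eta\xi)(1+a+\xi b)\,\delta=\int rp\,(a+\eta b)\,\delta=\int rp\,\kappa\,\delta.$$
The construction applies equally to $-\kappa$, so the last integral is zero. By (F1), $\delta\equiv0$, and Lemma 1 completes the proof. ∎

**Proof of Lemma 3.** Work near a point of $\mathcal U$ lying over the given open set, with weight vector $u^0$. There (4.2) holds.

Consider a derivative $\partial^\beta\Psi$ with $\beta_z\ge2$ and $\beta_{\tilde z}\ge1$. By (4.2), moving one unit from $\beta_z$ to $\beta_{\tilde z}$ does not change it. Such moves connect all multi-indices of the same order and support. Hence $\partial^\beta\Psi(u^0)=d_k(D)$ depends only on $k=|\beta|\ge1$ and $D=\operatorname{supp}\beta$. Set $d_k(D)=0$ when $|D|>k$. For non-empty $E$ define
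$$f_k(E)=\sum_{D\supset E}(-1)^{|D\setminus E|}d_k(D),\qquad\text{so that}\qquad d_k(D)=\sum_{E\supset D}f_k(E).$$

Analyticity gives $|f_k(E)|\le M^{k+1}k!$ for some $M$. The series $\psi_E(v)=\sum_{k\ge1}f_k(E)\{v-u^0(E)\}^k/k!$ therefore converge near $u^0(E)$. Comparing all derivatives at $u^0$ shows that
$$\Psi(u)=\Psi(u^0)+\sum_E\psi_E(u(E)).$$

Next we use the identity $\sum_zu_z\partial_z\Psi=\Psi$. It says that $\sum_E\chi_E(u(E))$ is constant, where $\chi_E(v)=v\,d\psi_E/dv-\psi_E$. A standard argument for ridge functions (cf. Diaconis & Shahshahani, 1984) shows that each $\chi_E$ is a polynomial. Namely, for each $\tilde E\ne E$, differentiate in a direction $h$ with $h(\tilde E)=0$ and $h(E)\ne0$. This removes all other terms, and shows that a derivative of $\chi_E$ vanishes.

Since $d\chi_E/dv=v\,d^2\psi_E/dv^2$, each $\psi_E$ is $n_Ev\log v$ plus a polynomial. Thus
$$\Psi=\sum_En_E\,u(E)\log u(E)+Q(u)$$
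for a polynomial $Q$, with homogeneous parts $Q_k$. The same identity now reads $\sum_En_Eu(E)+\sum_k(k-1)Q_k=0$, so $Q$ is linear. Taking the gradient of $\Psi$ gives (4.3) near the chosen point. It extends to the connected manifold $\mathcal U$ by analyticity. ∎

**Proof of Lemma 4.** The fibre $\mathcal U_\theta$ is open in $\ker S'$. So $u(E)/u(\tilde E)$ is constant on it exactly when the matrix $(1_E,1_{\tilde E},S(\theta))$ has rank less than $m+2$. For an inequivalent pair this happens only on a proper analytic subset of $U$. Choose a ball $U_1\subset U$ avoiding these finitely many subsets.

Differentiating (4.3) with respect to $u$ gives
$$SH(u)^{-1}S'=\sum_CK_C(u),\qquad K_C(u)=\sum_{E\in C}\frac{n_E\,1_E1_E'}{u(E)}. \tag{A.2}$$
Fix $\theta\in U_1$ and $v\in\mathcal U_\theta$, and change the parameter linearly so that $H(v)$ is the identity matrix $I_m$. On the fibre, $\rho_C(u)=u(E)/v(E)$ is the same for all $E\in C$, and $K_C(u)=K_C(v)/\rho_C(u)$. The linear functions $\rho_C$ are distinct, by the choice of $U_1$. Choose $u\in\mathcal U_\theta$ at which their values are distinct.

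For $\sigma>0$ the vector $u+\sigma v$ is in the fibre, where $H$ is linear in the weights. So (A.2) yields
$$S\{H(u)+\sigma I_m\}^{-1}S'=\sum_C\frac{K_C(v)}{\rho_C(u)+\sigma}.$$
Compare the poles and residues of these rational functions of $\sigma$. Since $S$ has full column rank, every eigenvalue of $H(u)$ is one of the $\rho_C(u)$. Moreover $K_C(v)=SM_CS'$, where $M_C$ is the orthogonal projection onto $\ker\{H(u)-\rho_C(u)I_m\}$. Consequently
$$\sum_C\operatorname{rank}K_C(v)=m,\qquad \sum_{E\in C}n_E1_E=K_C(v)\,v=0. \tag{A.3}$$

Along any fibre the counts in a class change by a common factor. So the second identity in (A.3) makes $\phi_C$ constant on fibres, which proves (b).

The Jacobian of $\phi_C$ with respect to $u$ is $K_C$, and $\hat\theta$ is an analytic submersion. Thus $\phi_C$ is analytic in $\theta$, with the same rank as $K_C$. The first identity in (A.3) and (F3) give (c).

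The ranks are constant on $U_1$. None is zero, because the functions $1/u(E)$ are linearly independent on any open set of weights. Hence there are at most $m$ classes. For $E$ and $\tilde E$ in the same class, $1_E/v(E)-1_{\tilde E}/v(\tilde E)$ annihilates the fibre, so it lies in the column space of $S$. This space, together with one indicator from each class, therefore spans all the $1_E$. This proves (a). ∎

**Proof of Theorem 1.** It suffices to obtain (1.2) on some open subset of $U$, with $t$ as coordinates. For then the score in $t_i$ has mean zero, which gives
$$t_i=p(A_i)/p(A_i\cup B_i).$$
The right side is analytic on all of $U$, with values in $(0,1)$, and (1.2) extends by analyticity. We argue by induction on $m$, the case $m=0$ being trivial.

*Step 1: a class contains two nested events.* Take any class $C$. By Lemma 4(b), some $R\in C$ has $n_R<0$. In the coordinates of Lemma 4(c), vary $\theta_C$ and hold the other blocks fixed. Since the probabilities add up to one, there are constants $c_z>0$ such that
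$$\sum_{z\in F}c_z\prod_{E\in C,\ E\ni z}u(E)^{n_E}=1$$
for all $u$ in an open set. By analyticity this holds on all of $(0,\infty)^F$.

Set $u_z=\epsilon$ on $R$ and $u_z=1$ elsewhere, and let $\epsilon\to0$. Then $u(R)^{n_R}\to\infty$. If no other member of $C$ were contained in $R$, all the other factors would have positive finite limits, and the sum would diverge. So there is $A\in C$ with $A\subsetneq R$.

*Step 2: the nested pair splits off a coin.* Let $B=R\setminus A$ and $t(\theta)=p(A)/p(R)$. As $A$ and $R$ are equivalent and $p(\theta)\in\mathcal U_\theta$, we have $t=u(A)/u(R)$ on $\mathcal U$. Put
$$\phi_1=1_A\log t+1_B\log(1-t)=1_A\log u(A)+1_B\log u(B)-1_R\log u(R),$$
and $\phi_2=\ell-\phi_1$. Both are functions of $\theta$, so their ranks may be computed from their Jacobians in $u$ at any point of the fibre.

We use $u=p(\theta)$, where $H=S'DS$ with $D=\operatorname{diag}(p)$. Multiplied on the right by $D$, the Jacobians of $\ell$ and $\phi_1$ are
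$$S(S'DS)^{-1}S'D\qquad\text{and}\qquad\left\{\frac{1_A1_A'}{p(A)}+\frac{1_B1_B'}{p(B)}-\frac{1_R1_R'}{p(R)}\right\}D.$$
These are orthogonal projections in $L^2(p)$. The first projects onto the column space of $S$, and the second onto the line spanned by $1_A-t1_R$. This vector annihilates the fibre, so the line lies in the column space. Hence $\phi_1$ has rank $1$ and $\phi_2$ has rank $m-1$. By (F3) there are local coordinates $(t,\zeta)$, ranging over a product of balls, with
$$\ell(t,\zeta)=\phi_1(t)+\phi_2(\zeta).$$

*Step 3: induction.* If $m=1$ we are done. Otherwise fix $t_0$ and consider $\zeta\mapsto p(t_0,\zeta)$, an analytic family of probability vectors of rank $m-1$. By additivity, every state $((t,\zeta),u)$ of the full family gives a state $(\zeta,u)$ of this subfamily. These $u$ fill an open set, and for them
$$\ell(t_0,\zeta)=\phi_1(t_0)+\ell(t,\zeta)-\phi_1(t)$$
is a count formula, after equal events are collected. By analyticity it holds for all states of the subfamily. By induction the subfamily is a coin model with $m-1$ coins. Multiplying it by $\exp\{\phi_1(t)-\phi_1(t_0)\}$ adds the coin $(A,B)$ and recovers $p(t,\zeta)$. ∎

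**Proof of Lemma 5.** Given $\theta_0$, apply (F2) to $(s,\nabla^2\ell,ss')$ under $P_{\theta_0}$. We obtain a state $(\theta_0,u^0)$ with finite support $F_0$, whose scores span $\mathbb R^m$. Consider any finitely supported state at $\theta_0$ that charges all of $F_0$. If $\theta$ is moved slightly, or finitely many points are added with small weights, a small adjustment of the weights on $F_0$ restores the score equation, and $H$ stays positive definite. In particular, every finite $F\supset F_0$ is regular on some ball around $\theta_0$.

(a) Suppose that $\delta(z)\ne0$ for a finitely supported state at $\theta_0$. This remains true after adding a small multiple of $u^0$. By the adjustment just described and continuity, it is also true for some state at each nearby $\theta$. So the non-null points form an open set.

(b) First, $\delta$ is invariant under reparametrization when $\pi$ transforms as a density. For finitely supported states this follows from (4.1), whose derivation allows $u_z=0$, because $\Psi$ and $\det H/\pi^2$ are invariant. For other states it follows by (F2).

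As $I(\theta)$ is non-singular, $t$ is a local diffeomorphism. Use the logits of the $t_i$ as coordinates, in which the Haldane prior is flat. With $R_i=A_i\cup B_i$ we have $s_i=1_{A_i}-t_i1_{R_i}$. The matrix $H$ is diagonal with $H_{ii}=u(R_i)t_i(1-t_i)$, and $\tau_i=-(1-2t_i)$. Therefore
$$\delta=\sum_i\{s_i^2-t_i(1-t_i)1_{R_i}-(1-2t_i)s_i\}/H_{ii}.$$
Each numerator vanishes on $A_i$, on $B_i$ and off $R_i$.

(c) Let $\theta_0$ be interior to the null set. Say that $z$ and $\tilde z$ have the same *type* if $\ell(z,\cdot)-\ell(\tilde z,\cdot)$ is constant on $\Theta$. By analyticity, it is enough that it be constant on a ball.

Apply Lemmas 3 and 4(a) to any finite $F\supset F_0$. At most $2m$ of the indicators $1_E$ form a basis for all of them. By (4.3), two points of $F$ on which these basis indicators agree have the same type. So $F$ contains at most $4^m$ types, and since $F$ is arbitrary, so does $\mathcal Z$.

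Each type is closed, since $s$ is continuous in $z$. Being finitely many, the types are also open, and so have positive measure. Now let $F$ consist of one point of each type, and let $p_z(\theta)$ be the $P_\theta$-probability of the type of $z$. This is a constant multiple of $e^{\ell(z,\theta)}$. We obtain an analytic family of probability vectors with Fisher information $I(\theta)$, so $F$ is regular on $\Theta$. By Lemma 3 this family satisfies a count formula, and by Theorem 1 it is a coin model. Replacing each point of $F$ by its type gives (1.2) on $\mathcal Z$.

Let $\pi_H$ be the Haldane prior. By (b) and (3.1), $\delta=2s'H^{-1}\nabla\log(\pi/\pi_H)$. Since the scores span $\mathbb R^m$, this gradient vanishes at every null point. By analyticity $\pi/\pi_H$ is constant. ∎

**Proof of Theorem 2.** If the null set has an interior point, Lemma 5(c) gives (ii). Otherwise its complement is open and dense by Lemma 5(a), and Lemma 2 gives (i). In case (ii), $\Gamma\equiv0$ by Lemma 5(b), so the two cases are exclusive.

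For the last assertion, let $N(E)$ be the total weight of the observations in $E$. Under the posterior, the $t_i$ are independent with laws $\mathrm{Beta}(N(A_i),N(B_i))$. Their means $N(A_i)/N(A_i\cup B_i)$ are the weighted MLEs. Since (1.2) is affine in each $t_i$ separately, its posterior mean is the plug-in density. ∎

**Proof of Theorem 3.** Recall that $\Delta=\int\delta\,du$ for every prior. For a coin model, Lemma 5(b) therefore gives $\Delta\equiv0$. Now take $\pi\equiv1$. By Lemma 5(a) and (c), it remains to show that $\theta$ is null whenever, for some $\varepsilon\in(0,1)$, $\Delta$ does not take both signs on the $\varepsilon$-close configurations with $q_0=q_1$.

In (6.1), $\nabla^2\ell$ and $\nabla^3\ell$ do not depend on $y$. So $\delta$ depends on $u$ only through its marginal $r(x)$. Fix a density $r$ with $|r/\bar q-1|\le\varepsilon$. For small bounded centred $\kappa$ with $\int rp\,\kappa s=0$, the triple $(r,r,p(1+\kappa))$ is an $\varepsilon$-close configuration, with $\Delta=\int rp\,\kappa\delta$. Replacing $\kappa$ by $-\kappa$ shows that this integral is zero.

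A linear functional that vanishes on the common kernel of finitely many others is a combination of them. So there is $\alpha\in\mathbb R^m$ with $\int rp\,\kappa(\delta-\alpha's)=0$ for all bounded centred $\kappa$. By (F1), $\delta=\alpha's$.

In an exponential family, the conditional second and third moments of $s$ are $-\nabla^2\ell$ and $-\nabla^3\ell$. Multiply (3.1) by $s$, and integrate first over $y$ and then over $x$. This gives
$$\int r\int p\,\delta\,s\,dy\,dx=-\tau+0+\tau=0. \tag{A.4}$$
The left side equals $H\alpha$, so $\alpha=0$ and $\delta\equiv0$. This holds for every such $r$, and Lemma 1 shows that $\theta$ is null. ∎

**Proof of Corollary 1.** We use two standard facts (Lauritzen, 1996, Chapters 2–4). A hierarchical model is decomposable exactly when its generators are the cliques of a chordal graph. Such a model is a Bayesian network with unrestricted conditional probabilities. It is therefore a coin model, and $\Delta\equiv0$.

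Conversely, suppose that $\Delta\equiv0$. Let $V$ be the linear space spanned by the constants and the sufficient statistics. For $\log p\in V$, put
$$k_p(z)=\sup_{f\in V\setminus\{0\}}\frac{f(z)^2}{\sum_{\tilde z}p_{\tilde z}f(\tilde z)^2}.$$
When $p$ is normalized, $k_p=1+s'I(\theta)^{-1}s$. Then $\Delta=\sum_z(q_z-p_z)k_p(z)$ for every positive $q$ with $q-p$ orthogonal to $V$. Hence
$$k_p\in V\quad\text{whenever }\log p\in V. \tag{A.5}$$

Property (A.5) passes to the restriction of $V$ to any non-empty set of cells $D$ with $1_D\in V$. To see this, multiply $p$ by $\epsilon$ off $D$. As $\epsilon\downarrow0$, the values of $k_p$ on $D$ increase to those of the corresponding function for the restricted space, and that space is closed.

We may thus keep any set of factors, with two levels each, and fix the levels of the others. If the model is not decomposable, there are two possibilities. If it is not graphical, a minimal missing interaction has order $d\ge3$, and we reach the $2^d$ table with all interactions except the highest. If its graph is not chordal, we reach a chordless cycle of binary factors. Restricting to the event that two adjacent factors are equal shortens the cycle by one. Repeating this leads to the first case with $d=3$.

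In that $2^d$ table, $V$ is the orthogonal complement of the parity vector $\chi$, whose entries are $\pm1$. Its orthogonal complement in $L^2(p)$ is spanned by $\chi/p$. With $a=1/p$ we get $k_p(z)=a_z-a_z^2/\sum a$, so (A.5) requires
$$\Big(\sum\chi a\Big)\Big(\sum a\Big)=\sum\chi a^2.$$
Let $a$ equal $2$ and $1/2$ on two cells with $\chi=1$, and $1$ elsewhere. Then $\log p\in V$, and the requirement reads $\tfrac12(2^d+\tfrac12)=\tfrac94$. This fails for $d\ge3$. ∎
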